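# An Eigenvector Residual Approach to Frequency Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a deep graph neural network oversmooths can be read off from the limit of its normalized Dirichlet energy. Maskey, Paolino, Bacho and Kutyniok determined this limit for the fractional heat and Schrödinger equations on undirected graphs. In this paper, we give a short proof of their theorem. After rescaling the solution, we observe that its eigenvector residual tends to zero while one scalar coordinate keeps constant modulus. This argument treats both equations and both signs of the exponent at once. It needs neither an eigenbasis of the channel mixing matrix nor a limit of the normalized features, so the theorem extends to arbitrary channel mixing matrices. We also show that the original statement fails in one equality case, and that our result covers every other case. The method applies to Euler schemes and to directed graphs as well.

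## 1 Introduction

Graph neural networks (GNNs) compute node features by repeatedly mixing information along edges and across channels (Kipf and Welling, 2017). With many layers, the features of different nodes may become nearly indistinguishable (Oono and Suzuki, 2020). This effect is called *oversmoothing*, and it is commonly measured by the Dirichlet energy (Cai and Wang, 2020). Once the features are normalized, the energy is an average of graph frequencies. Its limit thus tells us which frequency survives at large depth.

This paper asks how little is needed to identify that frequency for linear graph ODEs.

### 1.1 Frequency Dominance

Di Giovanni et al. (2023, Theorem 4.3) showed that a linear graph ODE with symmetric channel mixing can be dominated by the highest frequency as well as by the lowest. Maskey et al. (2023) replaced the normalized adjacency matrix by a fractional power, defined through its singular values, and added a Schrödinger equation. Their main result is Theorem 5.3, stated in full as Theorems D.5 and D.8. It says that positive exponents select an extreme frequency, while negative exponents select one of two frequencies next to the middle of the spectrum.

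### 1.2 Dominant Eigenvectors and Growth Rates

The proof of Maskey et al. (2023) follows Di Giovanni et al. (2023). For $N$ nodes and $K$ channels, it expands the solution in the $NK$ eigenvectors of a Kronecker product. It then finds the limit of the normalized features and evaluates the energy there. Roth (2024) simplified the related theory of graph convolutions by viewing them as power iteration for a Kronecker product.

The leanest argument of this type that we know is due to Liao et al. (2026), who treat symmetric weights on simplicial complexes. They decouple the graph modes, diagonalize each channel system, compute the normalized limit, and locate the dominant frequency by convexity.

The passage through a normalized limit is restrictive. For the Schrödinger equation the features can keep rotating, so this limit need not exist (Remark 4.3).

A second line of work compares growth rates. Attaching one small linear system to each graph eigenvalue is the master stability method of Pecora and Carroll (1998), applied to GNNs by Zhu et al. (2026). In a framework built on the multiplicative ergodic theorem, Chen et al. (2025, Theorem 2.6) obtain the oversmoothing rate of residual GNNs with a fixed, possibly non-symmetric, weight matrix.

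### 1.3 Main Contributions

We prove the theorem of Maskey et al. (2023) without describing the features at large times. We only bound a quotient: its numerator decays, and its denominator is at least a conserved quantity. The table lists the steps that this removes.

| Step | Maskey et al. | Liao et al. | This paper |
|---|---|---|---|
| Eigenbasis on the graph side | yes | yes | yes |
| Eigenbasis on the channel side | yes | yes | one eigenvector |
| Expansion of the solution in $NK$ modes | yes | yes | no |
| Limit of the normalized features | yes | yes | no |
| Schrödinger equation | separate lemma and theorem | outside the setting | same proof |

The tools are known. The decoupling is that of Pecora and Carroll (1998), the convexity step appears in Liao et al. (2026), and bounding a Rayleigh quotient by a residual is standard in numerical linear algebra (Parlett, 1998). Our contribution is to combine them so that the other steps become unnecessary, along with all assumptions of symmetry or normality on the channel mixing matrix.

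The complete proof consists of Appendices A and B.1 and uses no result of the papers above. We also correct the original statement in an equality case (Proposition 4.2) and give a short proof of its directed counterpart (Theorem 4.5).

## 2 Preliminaries

Let $\mathcal G$ be a graph on $N$ nodes with adjacency matrix $\mathbf A=(a_{i,j})$, where $a_{i,j}\in\{0,1\}$ records an edge from $j$ to $i$. Self-loops are allowed, and $\mathcal G$ may be disconnected. The degrees $d_i^{\rm in}=\sum_j a_{i,j}$ and $d_j^{\rm out}=\sum_i a_{i,j}$ are assumed positive, so that the *symmetrically normalized adjacency* (SNA)
$$\mathbf L=\mathbf D_{\rm in}^{-1/2}\mathbf A\mathbf D_{\rm out}^{-1/2}$$
is defined. We list its eigenvalues $\lambda_1,\dots,\lambda_N$ by increasing real part and write $\|\cdot\|_2$ for the Frobenius norm. The *Dirichlet energy* of $\mathbf x\in\mathbb C^{N\times K}$, with rows $\mathbf x_i$, is
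$$\mathscr E(\mathbf x)=\frac14\sum_{i,j}a_{i,j}\Bigg\|\frac{\mathbf x_i}{\sqrt{d_i^{\rm in}}}-\frac{\mathbf x_j}{\sqrt{d_j^{\rm out}}}\Bigg\|_2^2 .$$
We assume that some edge joins two distinct nodes. Otherwise $\mathbf L=\mathbf I$ and $\mathscr E$ vanishes identically.

**Fractional graph ODEs.** Given a singular value decomposition $\mathbf L=\mathbf U\mathbf\Sigma\mathbf V^{\mathsf H}$, set $\mathbf L^\alpha=\mathbf U\mathbf\Sigma^\alpha\mathbf V^{\mathsf H}$. Zero singular values are left at zero, as in Maskey et al. (2023, Remark D.6). For a $K\times K$ *channel mixing matrix* $\mathbf W$, we consider
$$\mathbf x'(t)=-\mathbf L^\alpha\mathbf x(t)\mathbf B,\qquad \mathbf x(0)=\mathbf x_0, \tag{1}$$
in two settings:

- the *heat equation*, where $\mathbf B=\mathbf W$, and $\mathbf W$ and $\mathbf x_0$ are real;
- the *Schrödinger equation*, where $\mathbf B=-i\mathbf W$, and $\mathbf W$ and $\mathbf x_0$ are complex.

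"Almost all" refers to Lebesgue measure on $\mathbb R^{N\times K}$ or $\mathbb C^{N\times K}$, respectively.

Let $\beta_1,\dots,\beta_K$ be the eigenvalues of $\mathbf B$, with real parts $\mu_1\le\dots\le\mu_K$. The $\mu_k$ are thus the real parts of the eigenvalues of $\mathbf W$ for the heat equation, and their imaginary parts for the Schrödinger equation.

**Definition 2.1** (Maskey et al., 2023). A solution is *$\lambda$-frequency-dominant* ($\lambda$-FD) if $\mathscr E(\mathbf x(t)/\|\mathbf x(t)\|_2)\to\lambda/2$ as $t\to\infty$. The cases $\lambda=1-\Re\lambda_N$ and $\lambda=1-\Re\lambda_1$ are called *lowest-* and *highest-frequency-dominant* (LFD and HFD).

## 3 Dirichlet Energy and Eigenvector Residuals

In this section, we reduce frequency dominance to an estimate on the *residual* $(\mathbf L-\lambda\mathbf I)\mathbf x$.

**Proposition 3.1.** *For every graph, every $\lambda\in\mathbb R$ and every $\mathbf x\neq0$,*
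$$\left|\mathscr E\Big(\frac{\mathbf x}{\|\mathbf x\|_2}\Big)-\frac{1-\lambda}2\right|\le\frac{\|(\mathbf L-\lambda\mathbf I)\mathbf x\|_2}{2\|\mathbf x\|_2}.$$

Both sides are unchanged when $\mathbf x$ is multiplied by a non-zero scalar. It therefore suffices to rescale the solution so that its residual tends to zero while its norm stays bounded below.

We also recall how the fractional power acts on an undirected graph. Let $f_\alpha(\lambda)=\lambda|\lambda|^{\alpha-1}$, with $f_\alpha(0)=0$.

**Proposition 3.2.** *If $\mathcal G$ is undirected, then $\mathbf L^\alpha=f_\alpha(\mathbf L)$, $\lambda_1\le0$ and $\lambda_N=1$.*

Both propositions are proved in Appendix A.

## 4 Frequency Dominance of Fractional Graph ODEs

This section states the results on (1). They are governed by the concave function
$$\kappa(s)=\min_k s\mu_k=\min\{s\mu_1,\,s\mu_K\},\qquad s\in\mathbb R .$$

### 4.1 Undirected Graphs

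Let $\lambda_+$ be the smallest positive eigenvalue of $\mathbf L$ and $\lambda_-$ the largest negative one. If there is no negative eigenvalue, put $\lambda_-=\lambda_1=0$. Define
$$(p,q)=\begin{cases}(\lambda_1,\,1),&\alpha>0,\\(\lambda_-,\,\lambda_+),&\alpha<0.\end{cases}$$

**Theorem 4.1.** *Let $\mathcal G$ be undirected, let $\alpha\ne0$, and consider the heat or Schrödinger equation (1) with an arbitrary channel mixing matrix. For almost all $\mathbf x_0$, the solution is*
$$(1-p)\text{-FD}\quad\text{if}\quad\mu_Kf_\alpha(p)<\mu_1f_\alpha(q),$$
$$(1-q)\text{-FD}\quad\text{if}\quad\mu_Kf_\alpha(p)>\mu_1f_\alpha(q).$$

For $\alpha>0$, the solution is thus HFD if $\mu_Kf_\alpha(\lambda_1)<\mu_1$ and LFD if $\mu_Kf_\alpha(\lambda_1)>\mu_1$. For $\alpha<0$, the two alternatives are $(1-\lambda_-)$-FD and $(1-\lambda_+)$-FD. These are the conclusions and criteria of Maskey et al. (2023, Theorems 5.3, D.5 and D.8). The proof is in Appendix B.1.

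The original theorem assumes that $\mathbf W$ is symmetric for the heat equation, and unitarily diagonalizable with a non-real eigenvalue for the Schrödinger equation. It also assigns the case of equality to the second alternative. The next result shows that this case has to be removed.

**Proposition 4.2.** *In the setting of Theorem 4.1, let $\mathbf W$ be symmetric (heat) or unitarily diagonalizable (Schrödinger), and suppose that $\mu_Kf_\alpha(p)=\mu_1f_\alpha(q)$. Then, for each fixed $\lambda$, the initial values with a $\lambda$-FD solution form a null set.*

Hence Theorem 4.1 covers every choice of $\mathcal G$, $\alpha$ and $\mathbf W$ for which the original dichotomy is true.

For example, take a single edge and the heat equation with $\mathbf W=\operatorname{diag}(1,-1)$. For almost all $\mathbf x_0=(x_{jk})$, the normalized energy tends to
$$\frac{(x_{11}-x_{21})^2}{(x_{11}-x_{21})^2+(x_{12}+x_{22})^2}, \tag{2}$$
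whereas LFD and HFD require the limits $0$ and $1$. The Schrödinger equation with $\mathbf W=i\operatorname{diag}(1,-1)$ is the same ODE and fails in the same way. Di Giovanni et al. (2023) and Liao et al. (2026) both exclude ties from their criteria, and the latter give such weighted averages in their setting. Proposition 4.2 and formula (2) are proved in Appendix B.2.

**Remark 4.3.** The normalized features need not converge under the hypotheses of Theorem 4.1. Take the Schrödinger equation with $K=1$, $\mathbf W=1-i$ and $\mathbf L\mathbf x_0=\mathbf x_0\ne0$. Then $\mathbf x(t)/\|\mathbf x(t)\|_2=e^{it}\mathbf x_0/\|\mathbf x_0\|_2$. The limit in Maskey et al. (2023, Lemma D.4) must therefore be read up to a phase. Our proof does not need to track this phase.

**Remark 4.4.** The proof carries over to the explicit Euler scheme with any step size, and for small steps it yields the same criterion. It also adapts to directed graphs with normal SNA, although other frequencies can then dominate. See Appendices B.3 and B.4.

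### 4.2 Directed Graphs

For a directed graph, $\mathbf L$ may have no eigenbasis, but Proposition 3.1 still applies. The eigenvalue $\lambda_N$ is real by the Perron–Frobenius theorem.

**Theorem 4.5.** *Let $\mathcal G$ be directed, and consider the heat equation with $\alpha=1$ and diagonal $\mathbf W$. For almost all $\mathbf x_0$, the following holds.*

1. *If $\kappa(\lambda_N)<\kappa(\Re\lambda_1)$, the solution is LFD.*
2. *If $\kappa(\Re\lambda_1)<\kappa(\lambda_N)$ and no eigenvalue different from $\lambda_1$ has real part $\Re\lambda_1$, the solution is HFD.*

This recovers Maskey et al. (2023, Theorem 5.6) outside the equality case, where (2) is again a counterexample. Repeated and defective eigenvalues are allowed, and strong connectivity is not needed. The proof in Appendix B.5 replaces the explicit Jordan chain expansions by the fact that a non-zero polynomial outgrows its derivative.

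## 5 Conclusion

Frequency dominance for fractional graph ODEs follows from one decaying residual and one conserved modulus. Neither is affected by phases, multiplicities, or non-normality of the channel mixing matrix. For this reason, the heat and Schrödinger equations need only one proof.

**Limitations and Future Work.** We classify the equality case only for undirected graphs and normal $\mathbf W$; in general, Jordan blocks may decide a tie. For non-normal $\mathbf L$ and $\alpha\ne1$, the matrices $\mathbf L^\alpha$ and $\mathbf L$ need not commute. Our argument does not reach this case, which Maskey et al. (2023) also left open.

## A Appendix for Section 3

*Proof of Proposition 3.1.* Expanding the squares in $\mathscr E$ and using the definition of the degrees gives
$$2\mathscr E(\mathbf x)=\|\mathbf x\|_2^2-\Re\operatorname{trace}(\mathbf x^{\mathsf H}\mathbf L\mathbf x). \tag{3}$$
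Thus $2\mathscr E(\mathbf x)-(1-\lambda)\|\mathbf x\|_2^2=-\Re\operatorname{trace}\big(\mathbf x^{\mathsf H}(\mathbf L-\lambda\mathbf I)\mathbf x\big)$. Apply the Cauchy–Schwarz inequality and divide by $2\|\mathbf x\|_2^2$. ∎

*Proof of Proposition 3.2.* Since $\mathbf L^{\mathsf H}\mathbf L=\mathbf V\mathbf\Sigma^2\mathbf V^{\mathsf H}$, we have
$$\mathbf L^\alpha=\mathbf L\,(\mathbf L^{\mathsf H}\mathbf L)^{(\alpha-1)/2}, \tag{4}$$
where the power is taken to be zero on the kernel. For symmetric $\mathbf L$, this is $f_\alpha(\mathbf L)$.

Write $\mathbf D=\mathbf D_{\rm in}=\mathbf D_{\rm out}$. By (3) and $\mathscr E\ge0$, no eigenvalue exceeds $1$, and $\mathbf D^{1/2}\mathbf 1$ is an eigenvector for $1$. For an edge between $i\ne j$, the vector $\mathbf z=\mathbf D^{1/2}(\mathbf e_i-\mathbf e_j)$ satisfies $\mathbf z^{\mathsf T}\mathbf L\mathbf z=a_{i,i}+a_{j,j}-2\le0$. Hence $\lambda_1\le0$. ∎

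## B Appendix for Section 4

### B.1 Proof of Theorem 4.1

We use the basic stability fact for linear ODEs:
$$e^{t\mathbf M}\xrightarrow{t\to\infty}0\quad\text{if every eigenvalue of }\mathbf M\text{ has negative real part.} \tag{5}$$
Indeed, on the generalized eigenspace of an eigenvalue $\beta$, the map $e^{t\mathbf M}$ is $e^{t\beta}$ times a polynomial in $t$.

*Step 1: the scale.* The map $f_\alpha$ is injective and preserves signs. Its modulus increases with $|\lambda|>0$ if $\alpha>0$ and decreases if $\alpha<0$. It therefore sends the spectrum of $\mathbf L$ into the interval $[f_\alpha(p),f_\alpha(q)]$.

As $f_\alpha(p)\le0<f_\alpha(q)$, the two numbers compared in the theorem are the values of $\kappa$ at the ends of this interval. Let $m=\kappa(f_\alpha(\lambda_*))$, with $\lambda_*\in\{p,q\}$, be the smaller one. A concave function lies above its chord, so
$$\kappa(f_\alpha(\lambda_l))>m\qquad\text{whenever }\lambda_l\ne\lambda_*. \tag{6}$$
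Put $\mathbf u(t)=e^{mt}\mathbf x(t)$.

*Step 2: the residual tends to zero.* Let $\psi_1,\dots,\psi_N$ be real orthonormal eigenvectors of $\mathbf L$. By (1) and Proposition 3.2, the row vector $\mathbf y_l=\psi_l^{\mathsf T}\mathbf u$ solves
$$\mathbf y_l'=\mathbf y_l\mathbf M_l,\qquad\mathbf M_l=m\mathbf I-f_\alpha(\lambda_l)\mathbf B. \tag{7}$$
The largest real part of an eigenvalue of $\mathbf M_l$ is $m-\kappa(f_\alpha(\lambda_l))$. By (5) and (6), $\mathbf y_l\to0$ whenever $\lambda_l\ne\lambda_*$. Hence
$$\|(\mathbf L-\lambda_*\mathbf I)\mathbf u\|_2^2=\sum_l(\lambda_l-\lambda_*)^2\|\mathbf y_l\|_2^2\longrightarrow0 .$$

*Step 3: the norm stays bounded below.* Fix $l$ with $\lambda_l=\lambda_*$. The largest real part is now zero, so $\mathbf M_l\mathbf v=i\omega\mathbf v$ for some real $\omega$ and some unit vector $\mathbf v\in\mathbb C^K$. Then $(\mathbf y_l\mathbf v)'=i\omega\,\mathbf y_l\mathbf v$, and therefore
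$$\|\mathbf u(t)\|_2\ge|\mathbf y_l(t)\mathbf v|=|\psi_l^{\mathsf T}\mathbf x_0\mathbf v|\qquad\text{for all }t.$$
The linear map $\mathbf x_0\mapsto\psi_l^{\mathsf T}\mathbf x_0\mathbf v$ is non-zero on some matrix unit $\mathbf e_j\mathbf e_k^{\mathsf T}$. Its kernel is thus a null set in both $\mathbb R^{N\times K}$ and $\mathbb C^{N\times K}$. For $\mathbf x_0$ outside this kernel, Proposition 3.1 applied to $\mathbf u(t)$ shows that the solution is $(1-\lambda_*)$-FD. ∎

### B.2 Proof of Proposition 4.2

Let $m$ be the common value of the two sides, and put $\mathbf u=e^{mt}\mathbf x$. Concavity of $\kappa$ gives $f_\alpha(\lambda_l)\mu_k\ge m$ for all $l$ and $k$. The set $J$ of pairs $(l,k)$ with equality contains one pair with $\lambda_l=p$ and one with $\lambda_l=q$.

Choose orthonormal eigenvectors $\mathbf v_k$ of $\mathbf B$ for the eigenvalues $\beta_k$, real in the case of the heat equation. The numbers $c_{l,k}=\psi_l^{\mathsf T}\mathbf x_0\mathbf v_k$ are linear coordinates for $\mathbf x_0$. By (7),
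$$|\psi_l^{\mathsf T}\mathbf u(t)\mathbf v_k|=|c_{l,k}|\,e^{t(m-f_\alpha(\lambda_l)\mu_k)}.$$
Together with (3), this gives, for almost all $\mathbf x_0$,
$$\mathscr E\Big(\frac{\mathbf x(t)}{\|\mathbf x(t)\|_2}\Big)\longrightarrow\frac{\sum_J(1-\lambda_l)|c_{l,k}|^2}{2\sum_J|c_{l,k}|^2}.$$
Formula (2) is a special case.

The limit equals $\lambda/2$ only if $\sum_J(1-\lambda_l-\lambda)|c_{l,k}|^2=0$. Since $p\ne q$, the left-hand side is a non-zero polynomial in the real coordinates of $\mathbf x_0$. Its zero set is null. ∎

### B.3 Explicit Euler

**Proposition B.1.** *Let $\mathcal G$ be undirected, $\alpha\neq0$ and $h>0$. Consider $\mathbf x_{n+1}=\mathbf x_n-h\mathbf L^\alpha\mathbf x_n\mathbf B$, and put $\rho(s)=\max_k|1-hs\beta_k|$. Suppose that $\rho(f_\alpha(p))\ne\rho(f_\alpha(q))$, and let $\lambda_*\in\{p,q\}$ give the larger value $r$. Then, for almost all $\mathbf x_0$, the normalized energy of $\mathbf x_n$ tends to $(1-\lambda_*)/2$.*

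*Proof.* The function $\rho$ is convex, so $\rho(f_\alpha(\lambda_l))<r$ for $\lambda_l\ne\lambda_*$. Put $\mathbf u_n=r^{-n}\mathbf x_n$. Each step multiplies $\psi_l^{\mathsf T}\mathbf u_n$ on the right by $r^{-1}(\mathbf I-hf_\alpha(\lambda_l)\mathbf B)$.

For $\lambda_l\ne\lambda_*$, this matrix has spectral radius less than $1$, so its powers tend to zero. Hence $(\mathbf L-\lambda_*\mathbf I)\mathbf u_n\to0$. For $\lambda_l=\lambda_*$, it has a unit eigenvector $\mathbf v$ whose eigenvalue has modulus $1$. Hence $\|\mathbf u_n\|_2\ge|\psi_l^{\mathsf T}\mathbf x_0\mathbf v|$, and we conclude as in Step 3. ∎

For fixed $s$, we have $\rho(s)=1-h\kappa(s)+O(h^2)$ as $h\to0$. Under either strict inequality of Theorem 4.1, all sufficiently small steps therefore select the same frequency as the ODE.

### B.4 Directed Graphs with Normal SNA

**Proposition B.2.** *Let $\mathbf L$ be normal, and let $m=\min_{l,k}\Re(f_\alpha(\lambda_l)\beta_k)$. Suppose that all $\lambda_l$ occurring in a minimizing pair have the same real part $\lambda_*$. Then, for almost all $\mathbf x_0$, the solution of (1) is $(1-\lambda_*)$-FD.*

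*Proof.* Take a complex orthonormal eigenbasis $\psi_l$ of $\mathbf L$, and put $\mathbf u=e^{mt}\mathbf x$ and $\mathbf y_l=\psi_l^{\mathsf H}\mathbf u$. By (4), $\mathbf L^\alpha=f_\alpha(\mathbf L)$, so (7) holds. By (5), $\mathbf y_l\to0$ unless $\Re\lambda_l=\lambda_*$. Step 3, applied to a minimizing $l$, bounds $\|\mathbf u\|_2$ below for almost all $\mathbf x_0$. Finally, (3) gives
$$2\mathscr E(\mathbf u)-(1-\lambda_*)\|\mathbf u\|_2^2=\sum_l(\lambda_*-\Re\lambda_l)\|\mathbf y_l\|_2^2\longrightarrow0.\qquad∎$$

This conclusion cannot be sharpened to the HFD/LFD alternative stated for $\alpha>0$ in Maskey et al. (2023, Theorem D.7). Consider the graph on $\mathbb Z_3\times\mathbb Z_5$ with edges $(j,k)\to(j+1,k\pm1)$. It is strongly connected, and its SNA is normal with eigenvalues $e^{2\pi ij/3}\cos(2\pi k/5)$. In particular, $\lambda_1=-\cos(\pi/5)$ is real.

Take the heat equation with $\alpha=4$, $K=1$ and $\mathbf W=1$. Since $\cos^4(\pi/5)<1/2$, the minimizers of $\Re f_4$ on the spectrum are $e^{\pm2\pi i/3}$. Almost all solutions are therefore $\tfrac32$-FD, which is neither LFD nor HFD.

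### B.5 Proof of Theorem 4.5

The spectral radius of an entrywise non-negative square matrix is one of its eigenvalues (Horn and Johnson, 2013, Theorem 8.3.1). Thus $\lambda_N$ is the spectral radius of $\mathbf L$, and no different eigenvalue has the same real part. In case 2, $\lambda_1$ is real, because the spectrum is closed under conjugation.

Let $\lambda_*=\lambda_N$ in case 1 and $\lambda_*=\lambda_1$ in case 2. Put $m=\kappa(\lambda_*)$ and $\mathbf u=e^{mt}\mathbf x$, and order the channels so that $\mathbf W=\operatorname{diag}(\mu_1,\dots,\mu_K)$. By the definition and concavity of $\kappa$,
$$\mu_k\lambda_*\ge m\quad\text{and}\quad\mu_k\Re\lambda_l>m\qquad\text{for all }k\text{ and all }\lambda_l\ne\lambda_*.$$
Call $k$ *active* if $\mu_k\lambda_*=m$. At least one $k$ is active. The strict inequality in the theorem ensures that some $\lambda_l\ne\lambda_*$ exists. An active $k$ then satisfies $\mu_k\Re\lambda_l>\mu_k\lambda_*$, so $\mu_k\ne0$.

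The $k$-th column of $\mathbf u(t)$ is $e^{t(m\mathbf I-\mu_k\mathbf L)}\mathbf x_0\mathbf e_k$. Split it along the generalized eigenspaces of $\mathbf L$, and let $\mathbf P$ be the projection belonging to $\lambda_*$. By (5), all components tend to zero, except possibly the $\lambda_*$-components of active columns. Hence $\mathbf u=\mathbf z+o(1)$, where $\mathbf z$ has the columns
$$\mathbf z_k(t)=e^{-t\mu_k(\mathbf L-\lambda_*\mathbf I)}\mathbf P\mathbf x_0\mathbf e_k$$
for active $k$, and zero columns otherwise.

Since $\mathbf L-\lambda_*\mathbf I$ is nilpotent on the range of $\mathbf P$, the function $\mathbf z$ is a polynomial in $t$. For almost all $\mathbf x_0$ we have $\mathbf z(0)\ne0$. In that case, $\|\mathbf z\|_2$ is bounded away from zero for large $t$, and $\|\mathbf z'\|_2=o(\|\mathbf z\|_2)$. The active columns satisfy $(\mathbf L-\lambda_*\mathbf I)\mathbf z_k=-\mathbf z_k'/\mu_k$. It follows that $\|(\mathbf L-\lambda_*\mathbf I)\mathbf u\|_2=o(\|\mathbf u\|_2)$, and Proposition 3.1 shows that the solution is $(1-\lambda_*)$-FD. ∎
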